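# THE COMPLEXITY OF FIXED POINT PROBLEMS AND ZERO POINT PROBLEMS ON A GIVEN CONVEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a bounded closed convex subset of a Hilbert space. We bound, from above and below, the number of evaluations that a deterministic method needs to find an $\varepsilon$-approximate fixed point of a nonexpansive mapping defined on $C$. For every noncompact $C$, the bounds determine the optimal exponent of $1/\varepsilon$. For self mappings it is given by the sequential fat-shattering dimension of the intersections of $C$ with balls, and it takes all values in $[2/3,1]$. For non-self mappings with a fixed point, caps replace balls, and it takes all values in $[1,2]$. In particular, for self mappings of a simplex of any dimension, $N$ evaluations give a residual of order $N^{-3/2}$ up to logarithms, while Halpern's iteration guarantees order $N^{-1}$. Only evaluations are counted, not arithmetic operations.

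**Keywords:** Non-self mapping, nonexpansive mapping, monotone operator, oracle complexity, convex cap.

**MSC(2010):** Primary: 47H09; Secondary: 47H05, 65Y20.

## 1. Introduction

Forward-backward splitting turns the inclusion $0\in(A+B)x$ into a fixed point problem for a nonexpansive mapping $S$. If $A$ is defined only on a convex set $C$, then so is $S$, and its values may leave $C$. A computation has to solve the problem

$$\text{find } x\in C \text{ such that } \|x-Sx\|\le\varepsilon, \tag{1.1}$$

while evaluating $S$ only in $C$.

Cho, Qin and Wang [3] proved strong convergence of a viscosity method both for non-self mappings and for self mappings. The conclusion is the same in the two cases, and the shape of $C$ plays no part in it. We show that the cost of (1.1) depends on both, and we determine how. For each bounded, closed, convex and noncompact $C$, we find the optimal exponent of $1/\varepsilon$ in the number of evaluations used by deterministic methods. The exponent is read from intersections of $C$ with balls for self mappings, from caps of $C$ for non-self mappings, and from $C$ itself for the common solution problem of [3].

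Section 2 contains the definitions, earlier work and tools. Section 3 proves the complexity bounds. Section 4 treats zero point problems, variational inequalities, common solutions and specific domains.

## 2. Preliminaries

Let $H\ne\{0\}$ be a real Hilbert space and $C\subset H$ a nonempty bounded closed convex set. We write $Proj_C$ for the metric projection and $U(z,h)$ for the closed ball with center $z$ and radius $h$. For a unit vector $\nu$, the *cap* of depth $h>0$ is

$$Cap(\nu,h)=\{q\in C:\langle\nu,q\rangle\ge\max_C\langle\nu,\cdot\rangle-h\}.$$

A mapping $A$ is $\xi$-inverse-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\xi\|Ax-Ay\|^2$ on its domain. A mapping $S$ is nonexpansive if and only if $I-S$ is $\frac12$-inverse-strongly monotone.

A *method* is a deterministic rule that knows $C$ and $\varepsilon$. It chooses each evaluation point in $C$, and finally its output, as an arbitrary function of the values already received. Let $N(\varepsilon)$ be the least number of evaluations with which a method solves (1.1) for all nonexpansive $S:C\to H$ with $Fix(S)\ne\emptyset$. Let $N_0(\varepsilon)$ be the same number for nonexpansive $S:C\to C$.

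The notation $\tilde O$ hides constants and powers of $\log(1/\varepsilon)$. The *order* of a function $f\ge0$ is

$$\operatorname{ord}f=\limsup_{\varepsilon\to0}\frac{\log(1+f(\varepsilon))}{\log(1/\varepsilon)}.$$

Following [16], the *sequential fat-shattering dimension* $\operatorname{fat}(K,\eta)$ of a nonempty bounded set $K\subset H$ is the largest $n\ge0$ with the following property. There are unit vectors $u_t(\sigma)$ and numbers $c_t(\sigma)$, depending only on $\sigma_1,\dots,\sigma_{t-1}$, and points $p_\sigma\in K$, such that

$$\sigma_t\big(\langle u_t(\sigma),p_\sigma\rangle-c_t(\sigma)\big)\ge\eta,\qquad\forall\sigma\in\{\pm1\}^n,\ 1\le t\le n. \tag{2.1}$$

Put $\operatorname{fat}(\emptyset,\eta)=-1$. We attach two nonincreasing functions to $C$:

$$\Phi(\varepsilon)=\sup_{\|\nu\|=1,\ h\ge\varepsilon}\operatorname{fat}\big(Cap(\nu,h),\sqrt{\varepsilon h}\big),$$

$$\Psi(\varepsilon)=\sup_{z\in C,\ h\ge\varepsilon}\operatorname{fat}\big(C\cap U(z,h),\sqrt{\varepsilon h}\big).$$

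The functions $N,N_0,\Phi,\Psi$ are unchanged when $C$ and $\varepsilon$ are scaled together. **Until Theorem 4.3 we assume that $\operatorname{diam}C\le1$.**

In [12], Lieder proved the sharp estimate $2\|x_0-p\|/(n+1)$, $p\in Fix(S)$, for the residual of Halpern's iteration [8]. Hence $N_0(\varepsilon)=O(1/\varepsilon)$. Diakonikolas [5] obtained nearly the same rate for monotone Lipschitz inclusions. For non-self mappings, the projected Mann iteration gives $N(\varepsilon)=O(1/\varepsilon^2)$.

In [15], Park and Ryu showed that Lieder's estimate is exactly optimal on the whole space. Jang and Ryu [10] showed that higher derivatives do not improve the rate. These lower bounds do not address a prescribed domain. In fixed finite dimension, cutting plane methods have logarithmic complexity [9].

The geometry of the domain has been studied more in convex minimization. See [11] for uniformly convex sets, [17] for lower bounds through fat-shattering, and [7] for the question whether a small feasible set permits faster rates.

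Several of our tools have known origins. Lemma 2.4 is the covering argument of [16]. Lemma 2.5 is a bound for proper online learning of the type proved in [4]. To our recollection, the preprint [13] bounds a closely related game by the same dimension and estimates that dimension for balls of sequence spaces. We therefore claim no novelty for Lemmas 2.5 and 4.4, although we prove them. We also use accuracy certificates [14], Tseng's step [18], recursive regularization [1, 2], and a variant of the shift operator behind [15].

**Lemma 2.1** (Kirszbraun). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.2** [6]. *If finitely many affine functions satisfy $\max_if_i\ge c$ on a convex set, then some convex combination of them is at least $c$ on that set.*

**Lemma 2.3.**

(a) *If $K\subset U(z,R)$, then $\operatorname{fat}(K,\eta)\le R^2/\eta^2$.*

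(b) *If $e_1,\dots,e_n$ are orthonormal and $K$ contains all points $z+\eta\sum_t\sigma_te_t$, then $\operatorname{fat}(K,\eta)\ge n$.*

(c) *Let $K^\pm\subset K$ be nonempty and $\|u\|=1$. If $\langle u,p^+-p^-\rangle\ge2\eta$ for all $p^\pm\in K^\pm$, then $\operatorname{fat}(K,\eta)\ge1+\min_\pm\operatorname{fat}(K^\pm,\eta)$.*

*Proof.* Sum (2.1) over $t$ and average over $\sigma$. This gives

$$n\eta\le\mathbb E\Big\langle\sum_t\sigma_tu_t,\,p_\sigma-z\Big\rangle\le R\sqrt n,$$

which is (a). Parts (b) and (c) follow from the definition. □

A *predictor* is a function that assigns a number to each finite sequence of unit vectors.

**Lemma 2.4.** *Let $\emptyset\ne K\subset C$, $0<r\le1$, $m\ge1$ and $d=\operatorname{fat}(K,r)$. There is a family of at most $(4m/r)^d$ predictors with the following property. For every $q\in K$ and all unit vectors $u_1,\dots,u_m$, some member $\pi$ satisfies*

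$$|\pi(u_1,\dots,u_j)-\langle u_j,q\rangle|\le3r,\qquad 1\le j\le m.$$

*Proof.* At most $3/r$ of the intervals $[kr,(k+1)r)$ meet $\langle u_j,K\rangle$. Number them from left to right. An *advice* names one such number at each of at most $d$ times $j\le m$. There are at most $(1+3m/r)^d$ advices.

The predictor of an advice keeps a set $V$, initially $K$. At time $j$, call an interval $E$ *full* if $V_E=\{q\in V:\langle u_j,q\rangle\in E\}$ satisfies $\operatorname{fat}(V_E,r)=\operatorname{fat}(V,r)$. If the advice names $E$, the predictor returns the left endpoint of $E$ and replaces $V$ by $V_E$. Otherwise it returns the left endpoint of the first full interval. If the required interval does not exist, it returns $0$.

Given $q$, name the interval containing $\langle u_j,q\rangle$ exactly when it is not full. Then $q$ stays in $V$, and each entry lowers $\operatorname{fat}(V,r)$. So there are at most $d$ entries. By Lemma 2.3(c), the indices of two full intervals differ by at most $2$. This gives the error bound. □

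For nonempty closed convex $K\subset C$ and $0<\eta\le1/2$, put

$$M(K,\eta)=\sup_{r\ge\eta}\frac r\eta\operatorname{fat}(K,r).$$

Lemma 2.3(a) gives $M(K,\eta)\le\eta^{-2}$. The constants in the next two lemmas are absolute.

**Lemma 2.5.** *There are $n=O\big(1+M(K,\eta)\log^2(1/\eta)\big)$ and a rule that chooses $x_t\in K$ from previously revealed unit vectors $u_1,\dots,u_{t-1}$, with the following property. Whatever $u_1,\dots,u_n$ are, there are weights $w_t\ge0$ with sum $1$ such that*

$$\sum_{t=1}^nw_t\langle u_t,x_t-q\rangle\le32\eta,\qquad\forall q\in K. \tag{2.2}$$

*Proof.* Let $\mathcal K_0$ consist of the nonempty subsets of $K$. Declare $V\in\mathcal K_{j+1}$ if, for every $x\in K$, there is a unit vector $u$ with

$$\{q\in V:\langle u,x-q\rangle\ge32\eta\}\in\mathcal K_j.$$

If $K\notin\mathcal K_n$, the points $x_t$ can be chosen successively so that no $q\in K$ satisfies all $n$ inequalities $\langle u_t,x_t-q\rangle\ge32\eta$. Lemma 2.2 then gives (2.2). So we assume $K\in\mathcal K_n$, with $n\ge1$, and bound $n$.

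Let $V\in\mathcal K_{j+1}$. Each $x\in K$ supplies an affine function $f(q)=\langle u,q-x\rangle+32\eta$ with $V\cap\{f\le0\}\in\mathcal K_j$. The weakly open sets $\{f>16\eta\}$ cover the weakly compact set $K$. A finite subcover and Lemma 2.2 give a finitely supported law on these functions such that

$$\mathbb Ef(q)\ge16\eta,\qquad\forall q\in K.$$

Each of the functions is nonpositive somewhere in $K$, so it is at most $\operatorname{diam}K$ on $K$.

Start with $V_0=K$. In round $t$, draw $f_t^+$ and $f_t^-$ independently from the law attached to $V_{t-1}\in\mathcal K_{n-t+1}$. Toss a fair coin to keep one of them, $f_t$, and discard the other, $f_t'$. Put $V_t=V_{t-1}\cap\{f_t\le0\}$. At the end, choose $q\in V_n$ as a function of $f_1,\dots,f_n$. Conditionally on these kept functions, $f_t'$ still has the law attached to $V_{t-1}$. Hence

$$\mathbb E\sum_tf_t'(q)\ge16n\eta. \tag{2.3}$$

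For $\eta\le r\le1$, let $Z_r$ be the number of rounds with $f_t'(q)>6r$, and let $d=\operatorname{fat}(K,r)$. Feed the predictors of Lemma 2.4, with $m=2n$, the gradients of $f_1^+,f_1^-,f_2^+,\dots$. Each predictor then estimates $f_t^\pm(q)$ before the $t$-th toss. If exactly one of its two estimates exceeds $3r$, let it bet that the corresponding function will be discarded.

A fixed predictor places and wins $z$ initial bets with probability at most $2^{-z}$. A predictor that is accurate for $q$ places at least $Z_r$ bets and loses none. Therefore

$$\mathbb P(Z_r\ge z)\le(8n/r)^d2^{-z}.$$

If $d=0$, then $\operatorname{diam}K\le2r$ and $Z_r=0$. In all cases, $\mathbb EZ_r\le d\log_2(32n/\eta)$. Since

$$\sum_tf_t'(q)\le6n\eta+6\int_\eta^1Z_r\,dr,$$

inequality (2.3) yields

$$n\le M(K,\eta)\ln(1/\eta)\log_2(32n/\eta).$$

As $M(K,\eta)\le\eta^{-2}$, this first gives $\log n=O(\log(1/\eta))$, and then the required bound. □

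The next lemma controls the Stampacchia gap at a single point, and not only an averaged gap. This is what allows us to locate a fixed point in a cap.

**Lemma 2.6.** *Let $F:K\to H$ be monotone and $1$-Lipschitz. With $O\big((1+M(K,\eta))\log^3(1/\eta)\big)$ evaluations of $F$, a method finds $y\in K$ such that*

$$\langle Fy,y-q\rangle\le(33\eta)^2,\qquad\forall q\in K.$$

*Proof.* Put $\beta=32\eta$, and let $K'=z+\lambda K\subset K$ with $0<\lambda\le1$. We first find $\bar y\in K'$ with

$$\langle Fq,\bar y-q\rangle\le\lambda^2\beta^2/2,\qquad\forall q\in K'. \tag{2.4}$$

Transfer the rule of Lemma 2.5 to $K'$, so that the bound in (2.2) becomes $\lambda\beta$. Given $x_t$, compute

$$y_t=Proj_{K'}(x_t-Fx_t),\qquad v_t=x_t-y_t-Fx_t+Fy_t.$$

The projection inequality and monotonicity give, for $q\in K'$,

$$\langle v_t,y_t-q\rangle\ge\langle Fy_t,y_t-q\rangle\ge\langle Fq,y_t-q\rangle. \tag{2.5}$$

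Moreover,

$$2\langle v_t,x_t-y_t\rangle-\|v_t\|^2=\|x_t-y_t\|^2-\|Fx_t-Fy_t\|^2\ge0.$$

If some $v_t=0$, take $\bar y=y_t$. Otherwise reveal $u_t=v_t/\|v_t\|$. With $w_t'=w_t/\|v_t\|$, we obtain

$$\sum_tw_t'\langle Fq,y_t-q\rangle\le\sum_tw_t'\Big(\lambda\beta\|v_t\|-\frac12\|v_t\|^2\Big)\le\frac{\lambda^2\beta^2}2\sum_tw_t'.$$

So the $w'$-weighted mean of the $y_t$ satisfies (2.4).

Now let $K_0=K$. Having found $\bar y_k$ for $K'=K_k$ and $\lambda=2^{-k}$, put

$$K_{k+1}=\tfrac12(K_k+\bar y_k)\subset K_k.$$

Write $G_k(y)=\sup_{q\in K_k}\langle Fy,y-q\rangle$. For $y\in K_{k+1}$ and $q\in K_k$,

$$\langle Fy,y-q\rangle=2\Big\langle Fy,y-\frac{q+\bar y_k}2\Big\rangle+\langle Fy,\bar y_k-y\rangle.$$

By (2.4), it follows that $G_k(y)\le2G_{k+1}(y)+4^{-k}\beta^2/2$.

Take $J=\lceil2\log_2(1/\eta)\rceil$, any $x\in K_J$, and $y=Proj_{K_J}(x-Fx)$. The first inequality of (2.5) gives $G_J(y)\le2(\operatorname{diam}K_J)^2\le2\cdot4^{-J}$. Hence

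$$G_0(y)\le\beta^2+2^{1-J}\le(33\eta)^2.$$

We have used $J$ runs of Lemma 2.5, with two evaluations per round, and one further evaluation. □

Our last tool converts (2.1) into an operator that resists a given method.

**Lemma 2.7.** *Let $K\subset C$, $0<\eta\le1/2$ and $\|\nu\|=1$. Let $n\ge1$ satisfy $24n\log_2(1/\eta)\le\operatorname{fat}(K,\eta)$. There is a number $b$ with the following property.*

*Consider any deterministic rule that chooses $x_t\in C$ from $g(x_1),\dots,g(x_{t-1})$. Then there are $g:H\to\nu^\perp$ and $p\in K$ such that $I-g$ is nonexpansive, $|\langle\nu,p\rangle-b|\le\eta/16$, and*

$$2\langle g(x_t),x_t-p\rangle\ge\|g(x_t)\|^2+\eta^2/8,\qquad1\le t\le n. \tag{2.6}$$

*Proof.* Let $m=\operatorname{fat}(K,\eta)\le\eta^{-2}$, fix a system (2.1) of length $m$, and put $\tau=\eta^3/64$. We maintain a set $\Sigma\subset\{\pm1\}^m$, initially the whole cube, and a subspace $W$, initially $\{0\}$.

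To *pin* a unit vector $w\perp W$ means to add it to $W$ and to pass to a largest subset of $\Sigma$ on which $\langle w,p_\sigma\rangle$ varies by at most $\tau$. This divides $|\Sigma|$ by at most $2/\tau$. First pin $\nu$, and let $b$ be one of the remaining values of $\langle\nu,p_\sigma\rangle$.

In round $t$, receive $x_t$. Pin one more vector if necessary, so that $x_t-x_1\in W$. Since $\dim W\le2n$,

$$\|Proj_W(p_\sigma-p_{\sigma'})\|\le\tau\sqrt{2n}\le\eta,\qquad\sigma,\sigma'\in\Sigma. \tag{2.7}$$

Descend the binary tree of sign sequences, always entering a child with at least as many elements of $\Sigma$ as its sibling. The $m$ siblings left behind contain $|\Sigma|-1$ elements in total. If $|\Sigma|\ge2$, some node therefore has two children whose subsets $\Sigma^+,\Sigma^-$ both have at least $|\Sigma|/(2m)$ elements.

Project the vector $u$ of this node onto $W^\perp$. By (2.1) and (2.7), the projection is nonzero, and its normalization $e$ satisfies

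$$\langle e,p_\sigma-p_{\sigma'}\rangle\ge\eta,\qquad\sigma\in\Sigma^+,\ \sigma'\in\Sigma^-.$$

So, for one choice of sign, $e_t=\pm e$ satisfies $\langle e_t,p_\sigma-x_1\rangle\ge\eta/2$ on all of $\Sigma^\pm$. Replace $\Sigma$ by this set and pin $e_t$. Let $s_t\ge\eta/2$ be one of the remaining values of $\langle e_t,p_\sigma-x_1\rangle$.

All $n$ rounds together divide $|\Sigma|$ by at most

$$\big(2m(2/\tau)^2\big)^n\le\eta^{-23n}.$$

Thus $|\Sigma|\ge2$ throughout.

Put $\psi_0\equiv1$, $\psi_j(x)=\langle e_j,x-x_1\rangle/s_j$, and

$$g(x)=\frac{\eta^2}4\sum_{j=1}^n\frac{\psi_j(x)-\psi_{j-1}(x)}{s_j}\,e_j.$$

We have $\psi_j(x_t)=0$ for $j\ge t$. Consequently $g(x_t)$ involves only $j\le t$, and it can be returned at the end of round $t$.

For $x,y\in H$, write $\alpha_j=\psi_j(x)-\psi_j(y)$, so that $\alpha_0=0$. Since $s_j\ge\eta/2$,

$$\begin{aligned}
2\langle g(x)-g(y),x-y\rangle&=\frac{\eta^2}4\Big(\sum_{j=1}^n(\alpha_j-\alpha_{j-1})^2+\alpha_n^2\Big)\\
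&\ge\|g(x)-g(y)\|^2+\frac{\eta^2}4\alpha_n^2.
\end{aligned}\tag{2.8}$$

Hence $I-g$ is nonexpansive.

Take $p=p_\sigma$ with $\sigma$ in the final set $\Sigma$. Changing its coordinates along the $e_j$ by at most $\tau$ each gives a point $\tilde p$ with $\psi_j(\tilde p)=1$ for all $j$. Then $g(\tilde p)=0$ and $\|p-\tilde p\|\le\eta^2/64$. Also $\|g(x_t)\|\le2\|x_t-\tilde p\|\le4$.

Apply (2.8) to $x_t$ and $\tilde p$, for which $\alpha_n=-1$. Replacing $\tilde p$ by $p$ in the inner product changes the left side by at most $\eta^2/8$. This proves (2.6). □

## 3. Main results

Define the nonincreasing majorants

$$\Phi^*(\varepsilon)=\sup_{\delta\ge\varepsilon}\frac\delta\varepsilon\,\Phi(\delta),\qquad\Psi^*(\varepsilon)=\sup_{\delta\ge\varepsilon}\sqrt{\frac\delta\varepsilon}\,\Psi(\delta).$$

**Theorem 3.1.** *There is an absolute constant $a$ with the following property. Let $C$ be a nonempty closed convex subset of a real Hilbert space, with $\operatorname{diam}C\le1$. Let $0<\varepsilon\le1/2$ and $L=\log_2(1/\varepsilon)$. Then*

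$$\frac{\Phi(256\varepsilon)}{24L}-1\le N(\varepsilon)\le aL^4\Big(1+\Phi^*\Big(\frac\varepsilon a\Big)\Big), \tag{3.1}$$

$$\frac{\Psi(256\varepsilon)}{24L}-1\le N_0(\varepsilon)\le aL^4\Big(1+\Psi^*\Big(\frac\varepsilon{aL}\Big)\Big). \tag{3.2}$$

*Proof.* **The upper bound in (3.1).** Fix $p\in Fix(S)$, and put $g=I-S$ and $\delta=10^{-4}\varepsilon$. The method works in stages $h=1,\frac12,\frac14,\dots$. At stage $h$ it knows a unit vector $\nu$ with $p\in Cap(\nu,h)$. For $h=1$, any $\nu$ will do.

Apply Lemma 2.6 to $g/2$ on $K=Cap(\nu,2h)$, with $\eta=\sqrt{2\delta h}$. This gives $y\in K$ with

$$\langle g(y),y-q\rangle\le\varepsilon h/2,\qquad\forall q\in K. \tag{3.3}$$

Evaluate $g(y)$, and stop if $\|g(y)\|\le\varepsilon$. Since

$$\|g(y)\|^2\le2\langle g(y),y-p\rangle\le\varepsilon h,$$

the method stops at the latest when $h\le\varepsilon$.

Suppose that it does not stop. Put $\omega=-g(y)/\|g(y)\|$, $c_1=\max_K\langle\omega,\cdot\rangle$ and $c_2=\max_C\langle\nu,\cdot\rangle-2h$. By (3.3) and $\langle\omega,p-y\rangle\ge0$,

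$$c_1-\langle\omega,p\rangle\le h/2,\qquad c_2-\langle\nu,p\rangle\le-h.$$

At every point of $C$, at least one of $c_1-\langle\omega,\cdot\rangle$ and $c_2-\langle\nu,\cdot\rangle$ is nonnegative. Lemma 2.2 gives $t\in[0,1]$, independent of $p$, such that $w=(1-t)\omega+t\nu$ satisfies $\langle w,\cdot\rangle\le(1-t)c_1+tc_2$ on $C$. Therefore

$$\langle w,q-p\rangle\le(1-3t)h/2,\qquad\forall q\in C.$$

Taking $q=p$ shows that $t\le1/3$. Hence $\|w\|\ge1-2t>0$, and

$$p\in Cap(w/\|w\|,h/2).$$

The next stage can begin.

There are $O(L)$ stages, and in each of them $2h\ge\delta$ and $\eta\ge\delta$. If $\eta\le r\le2h$, put $\delta'=r^2/(2h)$. Then $\operatorname{fat}(K,r)\le\Phi(\delta')$ and $r/\eta=\sqrt{\delta'/\delta}\le\delta'/\delta$. If $r>2h$, then $K\subset Cap(\nu,r)$, so $\operatorname{fat}(K,r)\le\Phi(r)$, while $r/\eta\le r/\delta$. Thus $M(K,\eta)\le\Phi^*(\delta)$, and the bound follows.

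**The upper bound in (3.2).** More generally, let $A:C\to H$ be monotone and $2$-Lipschitz. We find $x\in C$ with

$$\rho(x):=\|x-Proj_C(x-Ax)\|\le\varepsilon. \tag{3.4}$$

For a self mapping $S$ and $A=I-S$, this is (1.1).

Put $\delta=\varepsilon/(32L)$, $J=\lfloor\log_2(1/\delta)\rfloor$, $h_k=2^{-k}$ and $\mu_k=\delta/h_k$. Start with any $z_0\in C$. For $0\le k\le J$, define

$$F_kx=Ax+\sum_{i=0}^k\mu_i(x-z_i).$$

This mapping is $4$-Lipschitz and $\mu_k$-strongly monotone. Let $p_k$ be the unique solution of its variational inequality on $C$. We maintain $\|p_k-z_k\|\le h_k$, which is clear for $k=0$.

Apply Lemma 2.6 to $F_k/4$ on $K=C\cap U(z_k,h_k)$, with $\eta=\sqrt{\delta_1h_k}$ and $\delta_1=\delta/20000$. Call the result $z_{k+1}$. Since $p_k\in K$,

$$\mu_k\|z_{k+1}-p_k\|^2\le\langle F_kz_{k+1},z_{k+1}-p_k\rangle\le\delta h_k/4.$$

That is, $\|z_{k+1}-p_k\|\le h_{k+1}$.

For $k<J$, the variational inequalities for $p_k$ and $p_{k+1}$, together with the monotonicity of $F_k$, give $\langle p_{k+1}-z_{k+1},p_k-p_{k+1}\rangle\ge0$. Hence

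$$\|p_{k+1}-z_{k+1}\|^2+\|p_{k+1}-p_k\|^2\le h_{k+1}^2.$$

This continues the induction. It also shows that $\|p_J-z_i\|\le2h_i$ for $i\le J$.

As $p_J=Proj_C(p_J-F_Jp_J)$, we obtain

$$\rho(p_J)\le\sum_{i\le J}\mu_i\|p_J-z_i\|\le2(J+1)\delta.$$

The function $\rho$ is $4$-Lipschitz and $h_{J+1}<\delta$. Therefore $\rho(z_{J+1})\le(2J+6)\delta\le\varepsilon$.

For $\eta\le r\le h_k$, we have $\operatorname{fat}(K,r)\le\Psi(r^2/h_k)$. For $r>h_k$, we have $\operatorname{fat}(K,r)=0$. Thus $M(K,\eta)\le\Psi^*(\delta_1)$ in each of the $O(L)$ stages, which gives the bound.

**The lower bound in (3.1).** Count the output of a method as its last evaluation point, so that there are $n=N(\varepsilon)+1$ points. Suppose that $24nL<\Phi(256\varepsilon)$. Then Lemma 2.7 applies to some $K=Cap(\nu,h)$ with $h\ge256\varepsilon$ and $\eta^2=256\varepsilon h$. Answer the method by

$$Sx_t=x_t-g(x_t)+2\varepsilon\nu.$$

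Since $g(x_t)\perp\nu$, every residual is at least $2\varepsilon$. These values are nonexpansive on $\{x_1,\dots,x_n\}$. By (2.6) and $\langle\nu,x_t-p\rangle\le h$,

$$\|Sx_t-p\|^2\le\|x_t-p\|^2-\eta^2/8+4\varepsilon h+4\varepsilon^2\le\|x_t-p\|^2.$$

So we may put $Sp=p$ and extend $S$ by Lemma 2.1. The method fails on this admissible mapping, a contradiction.

**The lower bound in (3.2).** Let $n=N_0(\varepsilon)+1$, and suppose that $24nL<\Psi(256\varepsilon)$. Apply Lemma 2.7, with any $\nu$, to a suitable $K=C\cap U(z,h)$, where $h\ge256\varepsilon$ and $\eta^2=256\varepsilon h$. Put

$$A=\tfrac14(g+I-Proj_K),\qquad S=Proj_C(I-A). \tag{3.5}$$

The mapping $A$ is $1$-inverse-strongly monotone, so $S$ is a nonexpansive self mapping of $C$. Both $Ax_t$ and $Sx_t$ are determined by $x_t$ and $g(x_t)$.

Suppose that $x=x_t$ satisfies $\|x-Sx\|\le\varepsilon$. The projection inequality gives

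$$\langle Ax,x-p\rangle\le\varepsilon(\|Ax\|+\|x-p\|).$$

Let $d=\operatorname{dist}(x,K)$. Then $\langle x-Proj_Kx,x-p\rangle\ge d^2$ and $\|x-p\|\le d+2h$. With (2.6), this yields

$$\frac12\|g(x)\|^2+\frac{\eta^2}{16}+d^2\le\varepsilon\|g(x)\|+5\varepsilon d+8\varepsilon h.$$

It follows that $16\varepsilon h=\eta^2/16\le7\varepsilon^2+8\varepsilon h$, which is false. So the method fails, and the proof is complete. □

**Corollary 3.2.** *Let $C$ be as in Theorem 3.1.*

(a) *For $\theta\ge1$, we have $N(\varepsilon)=\tilde O(\varepsilon^{-\theta})$ if and only if $\Phi(\varepsilon)=\tilde O(\varepsilon^{-\theta})$.*

(b) *For $\theta\ge1/2$, we have $N_0(\varepsilon)=\tilde O(\varepsilon^{-\theta})$ if and only if $\Psi(\varepsilon)=\tilde O(\varepsilon^{-\theta})$.*

*Proof.* Both $\Phi(\delta)$ and $\Psi(\delta)$ vanish for $\delta>1/2$. In the stated ranges of $\theta$, a bound on $\Phi$ or $\Psi$ passes to its majorant. Apply Theorem 3.1. □

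For noncompact sets, these restrictions on $\theta$ lose nothing.

**Corollary 3.3.** *If $C$ is also noncompact, then*

$$\operatorname{ord}N=\operatorname{ord}\Phi\in[1,2],\qquad\operatorname{ord}N_0=\operatorname{ord}\Psi\in[2/3,1].$$

*Proof.* Lemma 2.3(a) gives $\Phi(\varepsilon)\le\varepsilon^{-2}$ and

$$\Psi(\varepsilon)\le\sup_h\min\{h/\varepsilon,1/(\varepsilon h)\}\le\varepsilon^{-1}.$$

By Theorem 3.1 and Corollary 3.2, it remains to prove that $\operatorname{ord}\Psi\ge2/3$ and $\operatorname{ord}\Phi\ge1$.

There are $z\in C$, $r>0$ and a weakly null sequence $\{d_k\}$ with $z+d_k\in C$ and $r\le\|d_k\|\le1$. Given $n$, select $n$ terms whose mutual inner products are at most $r^2/(2n)$ in absolute value. Put

$$z'=z+\frac1{2n}\sum_td_t,\qquad p_\sigma=z'+\frac1{2n}\sum_t\sigma_td_t.$$

These points belong to $C$, and

$$\|p_\sigma-z'\|\le n^{-1/2},\qquad\sigma_t\Big\langle\frac{d_t}{\|d_t\|},p_\sigma-z'\Big\rangle\ge\frac r{4n}.$$

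Hence

$$\operatorname{fat}\big(C\cap U(z',n^{-1/2}),\,r/(4n)\big)\ge n. \tag{3.6}$$

This gives $\Psi(r^2n^{-3/2}/16)\ge n$, and so $\operatorname{ord}\Psi\ge2/3$.

Let $w$ be the infimum of the widths of $C$ over all unit directions. If $w=0$, then $C$ is itself a cap of every positive depth, and (3.6) gives $\Phi(r/(4n))\ge n$.

If $w>0$, the closed convex set $C-C$ contains $U(0,w)$. For small $\varepsilon$, take $n=\lfloor w^2/(49\varepsilon)\rfloor$ orthonormal vectors $e_t$. Each vector $7\sqrt\varepsilon\sum_t\sigma_te_t$ is a difference of two points of $C$. Two predictors from Lemma 2.4 that are accurate for these points along $e_1,\dots,e_n$ determine $\sigma$. Thus

$$2^n\le(4n/\sqrt\varepsilon)^{2\operatorname{fat}(C,\sqrt\varepsilon)}.$$

Since $\operatorname{fat}(C,\sqrt\varepsilon)\le\Phi(\varepsilon)$, we again obtain $\operatorname{ord}\Phi\ge1$. □

For compact sets whose profiles grow more slowly than Corollary 3.2 allows, we do not claim that the bounds of Theorem 3.1 match.

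## 4. Applications

A mapping $S$ is $\kappa$-strictly pseudocontractive, with $0\le\kappa<1$, if and only if $\kappa I+(1-\kappa)S$ is nonexpansive. For known $\kappa$, the complexity of (1.1) over all such mappings $S:C\to H$ with a fixed point is therefore exactly $N((1-\kappa)\varepsilon)$.

Next, let $A:C\to H$ be $\xi$-inverse-strongly monotone, let $B$ be maximal monotone on $H$, and put $J_\xi=(I+\xi B)^{-1}$. Assume that $A+B$ has a zero in $C$. We seek $x\in C$ with

$$\|x-J_\xi(x-\xi Ax)\|\le\varepsilon. \tag{4.1}$$

Methods know $\xi$ and $B$, and we count evaluations of $A$.

**Theorem 4.1.** *Let $C$ be as in Corollary 3.3. The complexity of (4.1) has order $\operatorname{ord}\Phi$. Under the restriction $Dom(B)\subset C$, it has order $\operatorname{ord}\Psi$. The complexity of (3.4), for variational inequalities with monotone $2$-Lipschitz mappings, also has order $\operatorname{ord}\Psi$.*

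*Proof.* The mapping $J_\xi(I-\xi A)$ is nonexpansive, and its fixed points are the zeros of $A+B$. It maps $C$ into $C$ when $Dom(B)\subset C$. This and the treatment of (3.4) above give the upper bounds.

For the first lower bound, take $B=0$ and $A=(I-S)/(2\xi)$. The proof based on (3.5) remains valid when the method receives $Ax_t$, so it gives the third lower bound. Dividing that mapping $A$ by $\xi$ and taking for $B$ the normal cone operator of $C$ gives the second. □

Now consider the common solution problem of [3]. Let $S:C\to H$ be nonexpansive, and assume that $Fix(S)\cap(A+B)^{-1}(0)\ne\emptyset$. We require (1.1) and (4.1) at the same point, and count evaluations of $S$ and $A$.

**Theorem 4.2.** *Let $C$ be as in Corollary 3.3. The complexity of the common solution problem has order $\operatorname{ord}\operatorname{fat}(C,\cdot)$.*

*Proof.* Run Lemma 2.5 on $C$ with $\eta=\varepsilon/64$. At $x_t$, compute the residual vectors in (1.1) and (4.1), and stop if both have norm at most $\varepsilon$. Otherwise let $u_t$ be the normalization of the longer one. Then $\langle u_t,x_t-p\rangle>\varepsilon/2$ for every common solution $p$. By (2.2), this cannot happen in all rounds. Since (3.6) gives $\operatorname{ord}\operatorname{fat}(C,\cdot)\ge1$, the function $M(C,\cdot)$ has the same order as $\operatorname{fat}(C,\cdot)$. This proves the upper bound.

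For the lower bound, apply Lemma 2.7 with $K=C$, any $\nu$, and $\eta=16\varepsilon$. Let $A=0$, and let $B$ be the normal cone operator of the slab $\{x:|\langle\nu,x\rangle-b|\le\varepsilon\}$. This slab contains $p$. Answer

$$Sx_t=x_t-g(x_t)+(b+4\varepsilon-\langle\nu,x_t\rangle)\nu.$$

These values are nonexpansive, and (2.6) gives

$$\|Sx_t-p\|^2\le\|x_t-p\|^2-32\varepsilon^2+25\varepsilon^2.$$

So $S$ has a nonexpansive extension that fixes $p$. If $x_t$ satisfies (4.1), then $\langle\nu,x_t\rangle\le b+2\varepsilon$, and hence $\|x_t-Sx_t\|\ge2\varepsilon$. No $x_t$ meets both requirements. □

We finish by computing the orders for specific sets, without normalizing their diameters. A bounded closed convex set $C$ is *uniformly convex of power* $\gamma\ge2$ if, for some $c>0$,

$$U\big((x+y)/2,\,c\|x-y\|^\gamma\big)\subset C,\qquad\forall x,y\in C.$$

**Theorem 4.3.** *If $C$ is uniformly convex of power $\gamma$, then $N(\varepsilon)=\tilde O(\varepsilon^{-2+2/\gamma})$. The exponent is optimal for*

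$$C=\{(x,t)\in\ell^2\times\mathbb R:\|x\|^\gamma+|t|^\gamma\le1\}.$$

*Proof.* A cap of depth $h$ has diameter at most $(h/c)^{1/\gamma}$. Lemma 2.3(a) gives $\Phi(\varepsilon)=O(\varepsilon^{-2+2/\gamma})$, and Corollary 3.2 applies.

The displayed set is uniformly convex of power $\gamma$ by Clarkson's inequality. Its cap of depth $\varepsilon$ in the direction $(0,1)$ contains every $(x,1-\varepsilon)$ with $\|x\|\le\varepsilon^{1/\gamma}$. Lemma 2.3(b) gives $\Phi(\varepsilon)\ge\lfloor\varepsilon^{-2+2/\gamma}\rfloor$. □

For $1\le\alpha\le2$, let $D_\alpha=\{x\in\ell^2:\sum_i|x_i|^\alpha\le1\}$. All norms below are still those of $\ell^2$.

**Lemma 4.4.** *If $K\subset D_\alpha+U(z,R)$, $R\le2$ and $0<\eta\le1/2$, then*

$$\operatorname{fat}(K,\eta)=O\big((\eta^{-\alpha}+R^2\eta^{-2})\log(1/\eta)\big).$$

*Proof.* We may take $z=0$. Consider a system (2.1) of length $n\le9\eta^{-2}$. Round each coordinate of the $D_\alpha$-component of $p_\sigma$ toward zero, to a multiple of $\eta$. This gives $p_\sigma=b_\sigma+y_\sigma$, where $b_\sigma$ has at most $\eta^{-\alpha}$ nonzero coordinates and $\|y_\sigma\|\le R':=R+\eta^{1-\alpha/2}$.

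Call a coordinate *visible at time $t$* if it has absolute value at least $\eta^3/2$ in one of $u_1(\sigma),\dots,u_t(\sigma)$. At most $4n\eta^{-6}$ coordinates ever become visible. Number them in order of appearance, breaking ties by index. Let $a_t$ be the contribution of the coordinates visible at time $t$ to $\langle u_t,b_\sigma\rangle$. The others contribute at most $\eta/2$ in absolute value, so

$$\sigma_t(\langle u_t,y_\sigma\rangle+a_t-c_t)\ge\eta/2.$$

Now run the perceptron from $y=0$. Guess that $\sigma_t$ is the sign of $\langle u_t,y\rangle+a_t-c_t$, and add $\eta\sigma_tu_t/2$ to $y$ after a wrong guess. Each wrong guess lowers $\|y-y_\sigma\|^2$ by at least $\eta^2/4$. So there are at most $4R'^2/\eta^2$ wrong guesses.

The signs $\sigma_1,\sigma_2,\dots$ can be recovered successively from the times of these guesses and from the numbers and values of the visible nonzero coordinates of $b_\sigma$. This description has $O\big((\eta^{-\alpha}+R^2\eta^{-2})\log(1/\eta)\big)$ bits. It distinguishes $2^n$ sequences, and the bound follows. □

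**Theorem 4.5.** *Let $1\le\alpha\le2$.*

(a) *For $C=D_\alpha$, we have $N_0(\varepsilon)=\tilde O(\varepsilon^{-2\alpha/(\alpha+2)})$, and the exponent is optimal.*

(b) *For the simplices $\{x\in\mathbb R^d:x\ge0,\ \sum_ix_i\le1\}$, we have $N_0(\varepsilon)=\tilde O(\varepsilon^{-2/3})$ uniformly in $d$. No smaller exponent holds uniformly in $d$.*

(c) *For $C=(D_\alpha\times\{0\})+U(0,1)\subset\ell^2\times\mathbb R$, we have $N(\varepsilon)=\tilde O(\varepsilon^{-\alpha})$, and the exponent is optimal.*

*Proof.* (a) Lemmas 2.3(a) and 4.4 give

$$\Psi(\varepsilon)=\tilde O\Big(1+\sup_{h\ge\varepsilon}\min\{h/\varepsilon,(\varepsilon h)^{-\alpha/2}\}\Big)=\tilde O(\varepsilon^{-2\alpha/(\alpha+2)}).$$

Conversely, put $\eta=\varepsilon^{2/(\alpha+2)}$, $h=\eta^2/\varepsilon$ and $n=\lfloor\eta^{-\alpha}\rfloor$. The cube $[-\eta,\eta]^n$ lies in $D_\alpha\cap U(0,h)$, so $\Psi(\varepsilon)\ge n$. Apply Theorem 3.1 and Corollary 3.2.

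(b) The simplices lie in $D_1$, the function $\Psi$ increases with the set, and the constants in Theorem 3.1 are absolute. This gives the upper bound. For the lower bound, use the cube $[0,2\eta]^n$, where $\eta=\varepsilon^{2/3}$ and $n=\lfloor1/(2\eta)\rfloor\le d$.

(c) Every cap of depth $h$ lies in $(D_\alpha\times\{0\})+U(\nu,\min\{\sqrt{2h},2\})$. Lemma 4.4 gives $\Phi(\varepsilon)=\tilde O(\varepsilon^{-\alpha}+\varepsilon^{-1})$. Every cap in the direction $(0,1)$ contains $D_\alpha\times\{1\}$, so $\Phi(\varepsilon)\ge\lfloor\varepsilon^{-\alpha}\rfloor$. □

Thus all the orders allowed by Corollary 3.3 occur. Part (c) also shows that the modulus of convexity does not determine the complexity. Each of these bodies has an infinite-dimensional flat face, yet their orders fill the interval $[1,2]$.

## References

[1] Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, *Adv. Neural Inf. Process. Syst.* **31** (2018).

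[2] L. Chen and L. Luo, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, *J. Mach. Learn. Res.* **25** (2024).

[3] S. Y. Cho, X. Qin and L. Wang, A strong convergence theorem for solutions of zero point problems and fixed point problems, *Bull. Iranian Math. Soc.* **40** (2014), no. 4, 891–910.

[4] C. Daskalakis and N. Golowich, Fast rates for nonparametric online learning: from realizability to learning in games, *Proc. STOC*, 2022.

[5] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, *Proc. COLT*, 2020.

[6] K. Fan, I. Glicksberg and A. J. Hoffman, Systems of inequalities involving convex functions, *Proc. Amer. Math. Soc.* **8** (1957) 617–622.

[7] C. Guzmán, Open problem: the oracle complexity of smooth convex optimization in nonstandard settings, *Proc. COLT*, 2015.

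[8] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* **73** (1967) 957–961.

[9] Z. Huang, L. Khachiyan and K. Sikorski, Approximating fixed points of weakly contracting mappings, *J. Complexity* **15** (1999) 200–213.

[10] U. Jang and E. K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947, 2026.

[11] T. Kerdreux, A. d'Aspremont and S. Pokutta, Projection-free optimization on uniformly convex sets, *Proc. AISTATS*, 2021.

[12] F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.* **15** (2021) 405–418.

[13] D. Martínez-Rubio, B. Bullins, C. Guzmán and M. Molina, The first-order oracle complexity of Lipschitz convex optimization in nondual settings, preprint, 2026 (cited from memory).

[14] A. Nemirovski, S. Onn and U. G. Rothblum, Accuracy certificates for computational problems with convex structure, *Math. Oper. Res.* **35** (2010) 52–78.

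[15] J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *Proc. ICML*, 2022.

[16] A. Rakhlin, K. Sridharan and A. Tewari, Sequential complexities and uniform martingale laws of large numbers, *Probab. Theory Related Fields* **161** (2015) 111–153.

[17] N. Srebro and K. Sridharan, On convex optimization, fat shattering and learning, manuscript, 2012.

[18] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* **38** (2000) 431–446.
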